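# The Exact Value of Probabilistic Elite Membership in Fixed-Budget Noisy Evolution Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic elite membership (PEM) replaces the rank weights of a noisy evolution strategy by their conditional expectations. Wang and Lu (2026) support it with a one-generation inequality that requires strong convexity. We sharpen that inequality and extend the comparison to whole runs, without assuming a convex objective. In one generation, the gain is governed by the average curvature instead of the smallest. Over a run, we bound the total variation distance between the trajectory, with or without PEM, and an explicit Langevin chain. In the high-misranking limit, PEM therefore multiplies the budget by exactly $\Gamma=\lambda/\mu_{\rm eff}$ and divides the temperature of the long-run law by $\Gamma$. A Fisher-information bound, asymptotically attained without reevaluation, shows how much of this gain a fixed-radius scheme can obtain from data.

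## 1. Introduction

An evolution strategy (ES) moves its mean toward the best-ranked of $\lambda$ random candidates. Evaluation noise corrupts the ranking. Reevaluation repairs it, but leaves fewer generations within a fixed budget.

Wang and Lu (2026) propose to keep generations cheap and average the weights over the ranking noise. Let $X$ be the usual updated mean and $\bar X=\mathbb E[X\mid x_{1:\lambda}]$ its PEM counterpart. Their main theorem states that, where $f$ is $\alpha$-strongly convex,

$$\mathbb E[f(X)\mid x_{1:\lambda}]-f(\bar X)\ \ge\ \frac\alpha2\,\mathbb E\big[|X-\bar X|^2\mid x_{1:\lambda}\big].\tag{1}$$

A single flat direction removes the gain in (1), and a single direction of negative curvature makes it inapplicable. The inequality also says nothing about final regret, because the two algorithms occupy different states after one step. It cannot simply be iterated: we give a strongly convex objective on which PEM finishes behind the usual rule at equal learning rates.

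This paper contributes the following.

- **A sharp form of (1).** The average curvature replaces $\alpha$, with a matching upper bound, at every noise level (Theorem 1).
- **A whole-run theorem.** With or without PEM, the trajectory is close in total variation to a Langevin chain when misranking is high. The bound is non-asymptotic and needs no convexity and no noise moments (Theorem 2).
- **The exact gain.** In the small-step limit, PEM is worth a factor $\Gamma$ of budget (Theorem 3). Its long-run regret advantage is explicit and strictly positive on confining nonconvex objectives (Theorem 4).
- **The attainable gain.** On the sphere, one evaluation per candidate is asymptotically optimal among fixed-radius reevaluation schemes. Exact PEM with default weights can exceed the limit for these schemes (Theorem 5).

Section 3 gives the model and Section 4 the comparison method. Section 5 states the results, and Section 6 evaluates their constants. Full proofs are in the appendices.

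## 2. Related Work

**Progress analysis of ES.** The trace of the Hessian appears in the noiseless quality-gain analysis of Akimoto et al. (2020). Theorem 1 is a counterpart for ranking noise, conditional on the candidates. Beyer and Arnold (2003) predicted the steady-state error on noisy quadratics by approximate arguments. Theorem 4 proves this prediction in the small-step limit and extends it to nonconvex objectives. Weights proportional to expected normal order statistics are due to Arnold (2006), and their general form is the classical rank score (Hájek and Šidák, 1967). Morinaga and Akimoto (2024) show that averaging can fail under stable noise. Astete-Morales et al. (2015) prove lower bounds on convergence rates of noisy ES.

**Diffusion limits, and our position.** Reading small-step random search as Langevin dynamics is not our idea. See Gelfand and Mitter (1991) for Metropolis chains and Whitelam et al. (2021) for neuroevolution. Closest to us, Li (2026) states a Langevin limit with a Gibbs law for search driven by noisy parent–child comparisons, and interprets the noise as a temperature. We treat ranked populations with recombination, bound the error for entire trajectories, and cover the conditionally averaged update. We know of no earlier whole-run guarantee for PEM.

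## 3. Preliminaries

### 3.1 Sampling and Selection

Let $\lambda\ge2$ and $n=\lambda d$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Generation $t$ draws

$$x_{t,i}=m_t+\sigma_tA_tz_{t,i},\qquad z_{t,i}\overset{\rm iid}\sim N(0,I_d),\qquad C_t=A_tA_t^\top\succ0,$$

and observes ranks $r_1,\dots,r_\lambda$. Given a nonzero weight vector $w\in\mathbb R^\lambda$, the **hard rule** sets

$$m_{t+1}=m_t+\eta_t\sum_iw_{r_i}(x_{t,i}-m_t).$$

**PEM** uses $w_i^\star=\mathbb E[w_{r_i}\mid x_{t,1:\lambda}]$ in place of $w_{r_i}$. It is an idealized rule, since $w^\star$ depends on the unknown objective. We charge both rules $\lambda$ evaluations per generation.

Whenever PEM is involved, we assume $w_j\ge0$ and $\sum_jw_j=1$, and we put

$$\Gamma=\lambda|w|^2=\lambda/\mu_{\rm eff}\in[1,\lambda].$$

For top-$\mu$ truncation, $\Gamma=\lambda/\mu$.

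### 3.2 Ranking Laws

For a permutation $\pi$, write $x_\pi=(x_{\pi(1)},\dots,x_{\pi(\lambda)})$. Let $\operatorname{avg}_\pi$ denote the uniform average over permutations.

**Assumption 1 (smooth ranking law).** Given the past and the candidates $x$, the order from best to worst is $\pi(1),\dots,\pi(\lambda)$ with probability $G(x_\pi)/\lambda!$. Here $G:\mathbb R^n\to[0,\infty)$ is a fixed function with locally Lipschitz gradient.

This allows state-dependent noise, such as $y=f(x)+s(x)\varepsilon$ with Gaussian $\varepsilon$ and $C^2$ functions $f$ and $s>0$. With $\mathbf m=(m,\dots,m)$, define the drift

$$b(m)=\sum_jw_j\nabla_jG(\mathbf m).$$

Fix a measurable $\kappa>0$ such that $|\nabla G(\mathbf m)|\le\kappa(m)$ and $\nabla G$ is $\kappa(m)^2$-Lipschitz on the ball of radius $1/\kappa(m)$ about $\mathbf m$. Such a function always exists. The signal-to-noise ratio of generation $t$ is

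$$\delta_t=\sigma_t\|A_t\|\,\kappa(m_t).$$

*High misranking* means that $\delta_t$ is small, so that the ranking is nearly uniform.

### 3.3 Additive Noise

**Assumption 2.** The gradient of $f$ is $L$-Lipschitz with $L>0$, and candidates are ranked by $f(x_i)+\varepsilon_i$. The $\varepsilon_i$ are i.i.d. with an absolutely continuous density $p$. With $\psi=-p'/p$, the Fisher information $\mathcal I=\mathbb E\psi(\varepsilon)^2$ is finite.

Gaussian, Laplace and Cauchy noise all qualify. Let $\varepsilon_{(1)}<\dots<\varepsilon_{(\lambda)}$ be the order statistics, and set

$$a_j=\mathbb E\psi(\varepsilon_{(j)}),\qquad c=-\sum_jw_ja_j.$$

**Lemma 1.** *Assumption 2 implies Assumption 1, with $b=-c\nabla f$ and $\kappa^2=K(|\nabla f|^2+L)$ for some $K=K(\lambda,\mathcal I)$. If $w$ is nonincreasing and nonconstant, then $c>0$.*

## 4. Method: Comparison with a Langevin Chain

If the ranking is pure noise, the standardized hard step is $N(0,|w|^2I_d)$ and the PEM step is $N(0,I_d/\lambda)$. The next lemma shows that a weak signal translates both laws by the same vector, up to a second-order error. We use the Hellinger distance, $d_H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

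**Lemma 2.** *Let $g\in C^1(\mathbb R^n)$ be nonnegative with $\operatorname{avg}_\pi g(z_\pi)=1$ for all $z$. Suppose that $u=\nabla g(0)$ has $|u|\le\delta$, and that $\nabla g$ is $\delta^2$-Lipschitz on $\{|z|\le1/\delta\}$. Draw $z\sim N(0,I_n)$, and then $\pi$ with probability $g(z_\pi)/\lambda!$. Put $S=\sum_jw_jz_{\pi(j)}$ and $\nu=\sum_jw_ju_j$, where $u_j\in\mathbb R^d$ are the blocks of $u$. For an absolute constant $K$,*

$$d_H\big(S,\,N(\nu,|w|^2I_d)\big)\le Kn\delta^2,\qquad d_H\big(\mathbb E[S\mid z],\,N(\nu,I_d/\lambda)\big)\le Kn^{3/2}\delta^2.$$

The drift needs about $\delta^{-2}$ generations to act, whereas these errors need about $\delta^{-4}$ generations to accumulate. We therefore compare each rule with the chain

$$\tilde m_{t+1}=\tilde m_t+\eta_t\sigma_t^2C_t\,b(\tilde m_t)+\eta_t\sigma_t\sqrt v\,A_t\xi_t,\qquad v=\begin{cases}\Gamma/\lambda=|w|^2&\text{hard rule},\\ 1/\lambda&\text{PEM},\end{cases}\tag{2}$$

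where the $\xi_t$ are i.i.d. $N(0,I_d)$.

## 5. Theory

### 5.1 Average Curvature Sets the One-Generation Gain

Fix the state $(m,\sigma,A,\eta)$, a symmetric and possibly indefinite matrix $H$, and $\rho\in(0,1)$. Define

$$h=\frac{\operatorname{tr}(HC)}{\operatorname{tr}C},\quad M=A^\top(H-hI_d)A,\quad q=\lambda\log9+\log\frac2\rho,\quad \epsilon_H=4\big(\|M\|_F\sqrt q+\|M\|q\big).$$

**Theorem 1.** *With probability at least $1-\rho$ over the candidates, the following holds for every ranking law and every $f$. If $f(x)-\frac12x^\top Hx$ is convex on a convex set containing the possible values of $X$, then*

$$\mathbb E[f(X)\mid x_{1:\lambda}]-f(\bar X)\ \ge\ \frac h2\,\mathbb E\big[|X-\bar X|^2\mid x_{1:\lambda}\big]-\frac{\eta^2\sigma^2\epsilon_H}2\big(|w|^2-|w^\star|^2\big).\tag{3}$$

*If it is concave there, the reverse inequality holds with the sign of $\epsilon_H$ changed.*

For $H=\alpha I_d$ we have $M=0$, there is no exceptional event, and (3) is exactly (1).

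The coefficient $h$ is sharp. Take $C=I_d$, a quadratic $f$ with Hessian $H$, and $q=o(d)$. With high probability, the singular values of $(z_1,\dots,z_\lambda)$ are $(1+o(1))\sqrt d$. The dispersion is then $(1+o(1))\eta^2\sigma^2d(|w|^2-|w^\star|^2)$. Both inequalities apply, so the gain per unit of dispersion is

$$\frac{\operatorname{tr}H}{2d}+O\big(\|H\|\sqrt{q/d}\big).$$

This can exceed $\alpha/2$ by an arbitrary factor, and it can be positive at a saddle.

### 5.2 Whole Runs Follow the Langevin Chain

**Theorem 2 (main theorem).** *Let Assumption 1 hold, and let $(\eta_t,\sigma_t,A_t)$ be measurable functions of $(m_0,\dots,m_t)$. Run (2) with the same functions and the same initial law. For either rule and every $T$,*

$$d_{\rm TV}\big(m_{0:T},\tilde m_{0:T}\big)\ \le\ K(\lambda d)^{3/2}\Big(\mathbb E\sum_{t<T}\delta_t^4\Big)^{1/2}.\tag{4}$$

*The constant $K$ is absolute, and the expectation may be taken along either process.*

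The theorem permits learning-rate schedules, cumulative step-size adaptation and rank-one covariance updates. It controls every event defined by the trajectory. In particular, it identifies PEM with a familiar algorithm.

**Corollary 1 (PEM is free resampling).** *Let Assumption 2 hold with Gaussian noise, and let $\Gamma=k$ be an integer. Take $A_t=I_d$, $\sigma_t=\sigma$, a fixed $m_0$ and $T=O(\sigma^{-2})$. Consider PEM with a fixed learning rate $\eta$, and the hard rule with $k$-fold averaging and learning rate $\eta/\sqrt k$. Their $T$-generation trajectories are within $O(\sigma)$ in total variation.*

### 5.3 Fixed-Budget Law: PEM Multiplies the Budget by $\Gamma$

From now on, $A_t=I_d$ and $\sigma_t=\sigma$. A *plan* $(s,\eta)$ consists of a horizon $s>0$ and a Lipschitz schedule $\eta:[0,s]\to[0,\infty)$. It runs $T=\lfloor s/\sigma^2\rfloor$ generations with $\eta_t=\eta(\sigma^2t)$ and uses budget $B=\lambda T$. The *random sphere* is the problem

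$$f_\theta(x)=\tfrac12|x-\theta|^2,\qquad \theta\sim N(0,I_d),\qquad m_0=0.$$

**Theorem 3.** *Let Assumption 1 hold with $b$ Lipschitz and $\kappa$ of polynomial growth, as is the case under Assumption 2. Let $m_0$ be fixed or Gaussian, and let $\sigma\to0$.*

*(a) The hard rule with plan $(s,\eta)$ and PEM with plan $(s/\Gamma,\ \Gamma\eta(\Gamma\,\cdot))$ have the same limit law for the final mean. Under Assumption 2, they also have the same limiting expected objective value.*

*(b) On the random sphere, under Assumption 2 with $c>0$, the smallest limiting expected regret among plans with $\sigma^2B\to\mathcal B$ is*

$$\frac{d/2}{1+e\,\mathcal B},\qquad e=\frac{c^2}{\lambda v}.\tag{5}$$

*Thus the efficiency $e$ is $c^2/\Gamma$ for the hard rule and $c^2$ for PEM.*

The map between plans is a bijection. Hence PEM with budget $B/\Gamma$ attains exactly the limit laws that the hard rule attains with budget $B$. The factor does not depend on the objective, the dimension or the noise law. By (b), it cannot be enlarged.

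### 5.4 The Long-Run Gain Needs No Convexity

Let $\Pi_\beta$ be the probability law with density proportional to $\exp(-\beta f)$.

**Theorem 4.** *Let Assumption 2 hold, and suppose $x\cdot\nabla f(x)\ge\gamma|x|^2-\gamma'$ for some $\gamma,\gamma'>0$. Let $w$ be nonincreasing and nonconstant. Fix $m_0$ and a constant learning rate $\eta>0$, and put $\beta=2c/(\eta|w|^2)$.*

*Let $\sigma\to0$ and $\sigma^2T\to\infty$ in any manner. Then $m_T$ converges in law to $\Pi_\beta$ under the hard rule and to $\Pi_{\Gamma\beta}$ under PEM, and*

$$\mathbb Ef(m_T^{\rm hard})-\mathbb Ef(m_T^{\rm PEM})\ \longrightarrow\ \int_\beta^{\Gamma\beta}\operatorname{Var}_{\Pi_y}(f)\,dy\ >\ 0.\tag{6}$$

Equation (6) is a whole-run version of (1), with an exact value in place of a lower bound. On any positive definite quadratic, the two limiting regrets are $d/(2\beta)$ and $d/(2\Gamma\beta)$.

The next statement shows that the horizon allowed by (4) is sharp, and that the retuning in Theorem 3 is needed.

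**Proposition 1.** *Let $d=1$, let the noise be standard Gaussian, and let $w$ be as in Theorem 4.*

*(a) For the hard rule with $f(x)=x$ and $\eta=1$, as $\sigma\to0$, the left side of (4) tends to $0$ if $T\sigma^4\to0$ and to $1$ if $T\sigma^4\to\infty$.*

*(b) There are an $f$ with $1\le f''\le3$, a starting point and a constant-rate plan for which PEM has strictly larger limiting expected regret than the hard rule with the same plan.*

### 5.5 Depth over Fidelity Is Asymptotically Optimal

A *reevaluation scheme* with radius $\sigma$, cap $k$ and budget $B$ works as follows. In each generation it chooses any $m_t$ and draws fresh candidates $m_t+\sigma z_{t,i}$. It evaluates each candidate adaptively between $1$ and $k$ times. After at most $B$ evaluations it returns any point $\hat x$.

The scheme may use all positions and the full history. Its decisions must not change when a constant is added to all values observed in one generation. At a fixed radius, this class includes the hard rule, resampling and racing. It also includes residual-bootstrapped PEM with a shift-equivariant centering model and a constant scale model.

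**Theorem 5.** *On the random sphere, with noise as in Assumption 2, every reevaluation scheme satisfies*

$$\mathbb Ef_\theta(\hat x)\ \ge\ \frac{d/2}{1+\vartheta\,\mathcal I\sigma^2B},\qquad \vartheta=1+2\sqrt{\frac{\log k}d}+\frac{2\log k}d.\tag{7}$$

*The hard rule with score weights $w=-a$ and one evaluation per candidate attains (5) with $e=|a|^2/\lambda$. This efficiency tends to $\mathcal I$ as $\lambda\to\infty$.*

In the limit of Theorem 3, reevaluation can therefore save at most a factor $\vartheta\mathcal I\lambda/|a|^2$ of budget over this rule. The factor tends to one as $\lambda\to\infty$ and $(\log k)/d\to0$. Moreover, if $c^2>\vartheta\mathcal I$, no scheme in the class matches exact PEM.

## 6. Numerical Values

We report evaluations of the formulas, not simulations. Two independent uniform rankings give the probe statistic of Wang and Lu the mean $(\lambda^2-1)/(3\lambda^2)\approx0.33$. Their high-misranking benchmark functions have values in $[0.30,0.35]$, which is consistent with the regime studied here.

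Take their setting $d=40$, $\lambda=15$, $\mu=7$, with logarithmic weights $w_j\propto(\log7.5-\log j)_+$ and standard Gaussian noise. Tabulated normal order statistics (Harter, 1961) give $c\approx1.212$, and $\Gamma\approx3.50$.

| Rule | Efficiency per evaluation |
|---|---|
| Hard rule, logarithmic weights | $0.42$ |
| The same with $k$-fold averaging, any $k$ | $0.42$ |
| Hard rule, score weights | $0.85$ |
| Any scheme with cap $k=2$ | $\le1.30$ |
| Exact PEM, logarithmic weights | $1.47$ |

The second row holds because averaging multiplies both $c^2$ and the cost by $k$. The default of Wang and Lu, at most one reevaluation per generation, has cap $k=2$. A scheme with this cap can improve on the hard rule, but it cannot recover the full gain of exact PEM.

## 7. Conclusion

The one-generation gain of PEM is set by average curvature. Under high misranking, its whole-run gain is the single number $\Gamma$, which acts as a budget multiplier and as a ratio of temperatures. Fisher information limits how much of that gain can be realized.

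The bound (4) is informative only for small $\delta_t$, and we have not optimized its constants. Theorems 3–5 keep the sampling radius and covariance fixed. Whole runs at moderate misranking and rank-$\mu$ covariance updates are not covered.

## Appendix A. One-Generation Results

**Proof of Lemma 1.** We have $G(x)=\Psi(f(x_1),\dots,f(x_\lambda))$, where

$$\Psi(u)=\lambda!\int_{y_1<\dots<y_\lambda}\prod_ip(y_i-u_i)\,dy.$$

Since $\|p'\|_{L^1}\le\sqrt{\mathcal I}$, translation of $p$ is a $C^1$ map into $L^1$. So the first and the mixed second partial derivatives of $\Psi$ are continuous and bounded in terms of $\lambda$ and $\mathcal I$. Invariance under a common shift gives $\partial_i\Psi=-\sum_{j\ne i}\partial_j\Psi$. The pure second derivatives are therefore continuous and bounded too.

Differentiating at zero gives $\partial_j\Psi(0)=a_j$, hence $b=-c\nabla f$. By the chain rule, $|\nabla G(\mathbf m)|\le K_0|\nabla f(m)|$ with $K_0=K_0(\lambda,\mathcal I)$. On the ball of radius $L^{-1/2}$ about $\mathbf m$, the Lipschitz constant of $\nabla G$ is at most $K_0\big((|\nabla f(m)|+\sqrt L)^2+L\big)$. The stated $\kappa$ works for large enough $K\ge1$.

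Let $\omega_i(u)=\operatorname{avg}_\pi\Psi(u_\pi)w_{\pi^{-1}(i)}$ be the PEM weight when the true values are $u$. Put $D=-\sum_i\partial_i\omega_i$. Then $D$ is bounded and continuous, and $D(0)=c$.

Write $\omega_i=w_\lambda+\sum_{l<\lambda}(w_l-w_{l+1})\Pr(r_i\le l)$. Let $Y_{l,i}$ be the $l$-th smallest of the values $u_j+\varepsilon_j$ with $j\neq i$. Then $\Pr(r_i\le l)=\Pr(\varepsilon_i<Y_{l,i}-u_i)$. As $p$ is bounded and continuous,

$$D(u)=\sum_i\sum_{l<\lambda}(w_l-w_{l+1})\,\mathbb E\,p(Y_{l,i}-u_i).\tag{8}$$

For nonincreasing, nonconstant $w$, this gives $D\ge0$. It also gives $D(0)>0$, because $p(\varepsilon_j)>0$ almost surely. ∎

**Proof of Theorem 1.** Let $Z$ have columns $z_i$, and let $y=(w_{r_i}-w_i^\star)_i$. Then $X-\bar X=\eta\sigma AZy$. Conditionally on the candidates, $\mathbb E|y|^2=|w|^2-|w^\star|^2$. Jensen's inequality for $f(x)-\frac12x^\top Hx$ bounds the left side of (3) below by

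$$\tfrac12\mathbb E\,(X-\bar X)^\top H(X-\bar X)=\tfrac h2\,\mathbb E|X-\bar X|^2+\tfrac{\eta^2\sigma^2}2\,\mathbb E\,y^\top Z^\top MZy,$$

where the expectations are conditional. In the concave case this is an upper bound. It remains to show that $\|Z^\top MZ\|\le\epsilon_H$ with probability at least $1-\rho$.

For a fixed unit vector $y_0$, the vector $Zy_0$ is standard normal. Since $\operatorname{tr}M=0$, the Gaussian chaos bound (Boucheron et al., 2013, Example 2.12) gives

$$\Pr\big(|y_0^\top Z^\top MZy_0|>2\|M\|_F\sqrt q+2\|M\|q\big)\le2\exp(-q).$$

The unit sphere of $\mathbb R^\lambda$ has a $\frac14$-net with at most $9^\lambda$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on this net. A union bound finishes the proof. ∎

## Appendix B. The Trajectory Bound

We use the following standard facts. The metric $d_H$ contracts under measurable maps, and $d_H^2$ is jointly convex. Also $d_{\rm TV}\le d_H$, $\ d_H^2\le2d_{\rm TV}$, and $d_H^2\le{\rm KL}\le\chi^2$. Here $K$ denotes absolute constants.

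**Proof of Lemma 2.** Since $d_H\le\sqrt2$, we may assume $\delta\le1$. The normalization gives $g(y,\dots,y)=1$ for all $y\in\mathbb R^d$. Hence $g(0)=1$ and $\sum_ju_j=0$. Put $R(z)=g(z)-1-u\cdot z$. On $\mathcal O=\{|z|\le1/\delta\}$,

$$|R(z)|\le\tfrac12\delta^2|z|^2,\qquad|\nabla R(z)|\le\delta^2|z|.\tag{9}$$

*Step 1 (the hard step).* By exchangeability, the sorted sample $z_\pi$ has density $g$ relative to $N(0,I_n)$. The law $N(u,I_n)$ has relative density $\Lambda=\exp(u\cdot z-|u|^2/2)$. Since $u\cdot z\sim N(0,|u|^2)$, we have

$$\|\Lambda-1-u\cdot z\|_{L^4}\le K\delta^2,\qquad\|\Lambda^{-1}\|_{L^2}\le K.$$

By (9) and Cauchy–Schwarz,

$$\mathbb E\big[(\sqrt g-\sqrt\Lambda)^2\mathbf 1_{\mathcal O}\big]\le\mathbb E\big[(g-\Lambda)^2\Lambda^{-1}\mathbf 1_{\mathcal O}\big]\le Kn^2\delta^4.$$

Sorting preserves $|z|$. So the contribution from outside $\mathcal O$ is at most $\Pr(|z|>1/\delta)+\Pr(|z+u|>1/\delta)$. By Markov's inequality for fourth moments, this is at most $Kn^2\delta^4$. Applying the map $z\mapsto\sum_jw_jz_j$ proves the first bound.

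*Step 2 (decomposing the PEM step).* Put

$$\xi=\lambda^{-1/2}\sum_iz_i,\qquad\zeta_i=z_i-\xi/\sqrt\lambda,\qquad s_\pi=\sqrt\lambda\sum_jw_j\zeta_{\pi(j)}.$$

Then $\xi\sim N(0,I_d)$ is independent of $\zeta$, and $|z|^2=|\xi|^2+|\zeta|^2$. Since $\sum_i\zeta_i=0$, the average of $\zeta_{\pi(j)}\cdot\zeta_{\pi(l)}$ is $|\zeta|^2/\lambda$ for $j=l$ and $-|\zeta|^2/(\lambda(\lambda-1))$ otherwise. Therefore

$$\operatorname{avg}_\pi s_\pi=0,\qquad\operatorname{avg}_\pi|s_\pi|^2=\frac{\Gamma-1}{\lambda-1}|\zeta|^2\le|z|^2.\tag{10}$$

It follows that

$$\sqrt\lambda\,\mathbb E[S\mid z]=\operatorname{avg}_\pi g(z_\pi)(\xi+s_\pi)=\xi+U+V,$$

where $U=\operatorname{avg}_\pi(u\cdot z_\pi)s_\pi$ and $V=\operatorname{avg}_\pi R(z_\pi)s_\pi$. Because $\sum_ju_j=0$, we have $u\cdot z_\pi=u\cdot\zeta_\pi$. Thus $U$ depends only on $\zeta$, and

$$\mathbb EU=\operatorname{avg}_\pi\mathbb E[(u\cdot z_\pi)(\xi+s_\pi)]=\sqrt\lambda\,\nu.$$

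*Step 3 (removing $V$).* Choose a $C^1$ function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,\frac18]$, vanishes on $[\frac14,\infty)$, and has $|\chi'|\le16$. Let $\tilde V=\chi(\delta|z|)V$. Markov's inequality gives $\Pr(\tilde V\ne V)\le Kn^2\delta^4$.

Let $J$ be the Jacobian of $\tilde V$ in $\xi$. For fixed $\zeta$, the map $\xi\mapsto z$ is an isometry and $s_\pi$ is constant. So (9) and (10) give

$$|\tilde V|\le\tfrac12\delta^2|z|^3,\qquad\|J\|_F\le3\delta^2|z|^2\,\mathbf 1\{\delta|z|\le\tfrac14\}<\tfrac12.$$

Hence, for fixed $\zeta$, the map $\xi\mapsto\xi+\tilde V$ is a diffeomorphism. Change of variables, followed by Gaussian integration by parts, gives

$$\begin{aligned}{\rm KL}\big(\xi+\tilde V\,\big\|\,N(0,I_d)\big)&=\mathbb E_\xi\big[\xi\cdot\tilde V+\tfrac12|\tilde V|^2-\log\det(I_d+J)\big]\\&=\mathbb E_\xi\big[\tfrac12|\tilde V|^2+\operatorname{tr}J-\log\det(I_d+J)\big]\\&\le\mathbb E_\xi\big[\tfrac12|\tilde V|^2+\|J\|_F^2\big].\end{aligned}$$

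The last line uses the power series of $\log\det$ and $|\operatorname{tr}J^l|\le2^{2-l}\|J\|_F^2$ for $l\ge2$. Now translate by $U$, average over $\zeta$, and add the cutoff error. This yields

$$d_H^2(\xi+U+V,\ \xi+U)\le Kn^3\delta^4.$$

*Step 4 (replacing $U$ by its mean).* By (10), $|U|^2\le|z|^2\operatorname{avg}_\pi(u\cdot z_\pi)^2$. Hence $\mathbb E|U|^4\le Kn^2\delta^4$. The truncation $\tilde U=U\mathbf 1\{|U|\le1\}$ satisfies

$$\Pr(\tilde U\ne U)\le\mathbb E|U|^4,\qquad|\mathbb EU-\mathbb E\tilde U|^2\le\mathbb E|U|^4.$$

Let $U_0=\tilde U-\mathbb E\tilde U$, and let $U_0'$ be an independent copy. The product $U_0\cdot U_0'$ has mean zero and absolute value at most $4$. The second-moment identity for Gaussian mixtures gives

$$\chi^2\big(\xi+U_0\,\big\|\,N(0,I_d)\big)=\mathbb E\exp(U_0\cdot U_0')-1\le K\,\mathbb E(U_0\cdot U_0')^2\le K\,\mathbb E|U|^4.$$

Apply the triangle inequality along $\xi+U$, $\ \xi+\tilde U$, $\ N(\mathbb E\tilde U,I_d)$, $\ N(\mathbb EU,I_d)$. It gives $d_H(\xi+U,N(\sqrt\lambda\nu,I_d))\le Kn\delta^2$. Combining this with Step 3 and rescaling by $\lambda^{-1/2}$ proves the second bound. ∎

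**Proof of Theorem 2.** Fix a history and put $g(z)=G\big((m_t+\sigma_tA_tz_i)_i\big)$. Lemma 2 applies with $\delta=\delta_t$ and $\nu=\sigma_tA_t^\top b(m_t)$. Map the step through $y\mapsto m_t+\eta_t\sigma_tA_ty$. The transition kernels $P_t$ of the rule and $Q_t$ of (2) then satisfy $d_H^2(P_t,Q_t)\le Kn^3\delta_t^4$ at every history.

We use the Hellinger chain rule of Foster et al. (2024, Lemma D.2), which builds on Jayram (2009). For path laws $P,Q$ with a common initial law and history-dependent kernels $P_t,Q_t$, it states that

$$d_H^2(P,Q)\le7\,\mathbb E_P\sum_td_H^2(P_t,Q_t).$$

By symmetry, the same holds with $\mathbb E_Q$. Since $d_{\rm TV}\le d_H$, (4) follows. ∎

For the applications, let $A_t=I_d$, $\sigma_t=\sigma$ and $T=O(\sigma^{-2})$, with bounded learning rates, Lipschitz $b$ and polynomially growing $\kappa$. If each moment of $m_0$ is bounded, the discrete Gronwall inequality bounds each moment of (2) uniformly over $t\le T$. Taking the expectation in (4) along (2) gives

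$$d_{\rm TV}(m_{0:T},\tilde m_{0:T})=O(\sigma^2\sqrt T)=O(\sigma).\tag{11}$$

**Proof of Corollary 1.** Averaging $k$ Gaussian evaluations multiplies $c$ by $\sqrt k$. With learning rate $\eta/\sqrt k$, chain (2) has drift $-\eta\sigma^2c\nabla f$. Its noise scale is $\eta\sigma|w|/\sqrt k=\eta\sigma/\sqrt\lambda$. This is also the chain of PEM. Apply (11) twice. ∎

## Appendix C. Fixed-Budget and Long-Run Limits

Constants may now depend on the problem, the weights and the plan, but not on $\sigma\le1$, $t$ or the current mean.

**Lemma 3.** *Under Assumption 2, with fixed or Gaussian $m_0$, both rules satisfy $\max_{t\le T}\mathbb E|m_t|^4\le K$ for any fixed plan. Under the hypotheses of Theorem 4, both satisfy $\sup_{t\ge0}\mathbb E\exp|m_t|\le K$ for all small $\sigma$.*

*Proof.* Let $\Delta$ be the increment from $m$. For both rules, $|\Delta|\le\eta\sigma|w||z|$, and $\mathbb E\Delta$ is the same. The functions $\omega_i$ of Appendix A are Lipschitz and invariant under common shifts. Replace $f(x_i)-f(m)$ by $\sigma\nabla f(m)\cdot z_i$, with error at most $L\sigma^2|z_i|^2/2$. Gaussian integration by parts then gives, uniformly in $m$,

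$$\mathbb E\Delta=-\eta\sigma^2\,\phi(\sigma|\nabla f(m)|)\,\nabla f(m)+O(\sigma^3).\tag{12}$$

Here $\phi(y)=\mathbb ED(yN)$ with $N\sim N(0,I_\lambda)$. Since $D$ is bounded, $|\mathbb E\Delta|\le K\sigma^2(1+|m|)$. Therefore

$$\mathbb E|m+\Delta|^4\le|m|^4+K\sigma^2(1+|m|^4).$$

Iterating $O(\sigma^{-2})$ times proves the first claim.

For the second claim, (8) shows that $\phi$ is continuous and positive on $[0,\infty)$. Integration by parts and dominated convergence give

$$y\phi(y)=-\mathbb E\sum_i\omega_i(yN)N_i\ \longrightarrow\ -\sum_jw_j\mathbb EN_{(j)}\qquad(y\to\infty).$$

The limit is positive, because the numbers $\mathbb EN_{(j)}$ increase strictly and sum to zero. Hence $\phi(y)\ge c_0/(1+y)$ for some $c_0>0$.

Let $\mathcal V(m)=\exp\sqrt{1+|m|^2}$. We have $\|\nabla^2\mathcal V(m+y)\|\le2\mathcal V(m)\exp|y|$, so Taylor's formula gives

$$\frac{\mathbb E\mathcal V(m+\Delta)}{\mathcal V(m)}\le1+\frac{m\cdot\mathbb E\Delta}{\sqrt{1+|m|^2}}+K\sigma^2.$$

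For large $|m|$, equation (12) and the confinement hypothesis bound the right side by

$$1-\frac{c_1\sigma^2|m|}{1+\sigma|m|}+K\sigma^2,\qquad c_1>0.$$

If $|m|\ge R_0$ and $\sigma\le1/R_0$, then $|m|/(1+\sigma|m|)\ge R_0/2$. For a large fixed $R_0$, the ratio is thus at most $1-\sigma^2$. On $|m|\le R_0$ it is at most $1+K\sigma^2$. So

$$\mathbb E\mathcal V(m+\Delta)\le(1-\sigma^2)\mathcal V(m)+K\sigma^2$$

for all $m$, and iteration proves the claim. ∎

**Proof of Theorem 3.** Chain (2) is the Euler scheme, with step $\sigma^2$, for

$$dY_\tau=\eta(\tau)\big(b(Y_\tau)\,d\tau+\sqrt v\,dW_\tau\big).\tag{13}$$

For Lipschitz $b$ and $\eta$, this scheme converges in $L^1$ on bounded time intervals, uniformly over initial laws with bounded second moment (Kloeden and Platen, 1992, Theorem 10.2.2). By (11), $m_T$ converges in law to $Y_s$. Under Assumption 2, $|f(x)|\le K(1+|x|^2)$. Lemma 3 then gives uniform integrability, so $\mathbb Ef(m_T)\to\mathbb Ef(Y_s)$.

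(a) Let $Y$ solve (13) with $v=\Gamma/\lambda$, and put $Y'_\tau=Y_{\Gamma\tau}$. By Brownian scaling,

$$dY'_\tau=\Gamma\eta(\Gamma\tau)\big(b(Y'_\tau)\,d\tau+\lambda^{-1/2}\,dW'_\tau\big).$$

This is the PEM equation for the transformed plan, and $Y'_{s/\Gamma}=Y_s$.

(b) Translating by $\theta$ gives a fixed objective with a Gaussian start. By Itô's formula, $P(\tau)=\mathbb E|Y_\tau-\theta|^2/d$ is positive and satisfies $P(0)=1$ and

$$P'=-2c\eta P+v\eta^2\ \ge\ -c^2P^2/v.$$

Hence $P(s)\ge(1+c^2s/v)^{-1}$. Equality holds for $\eta(\tau)=c/(v+c^2\tau)$. Substituting $\mathcal B=\lambda s$ gives (5). ∎

**Proof of Theorem 4.** With constant $\eta$ and $b=-c\nabla f$, equation (13) has invariant law $\Pi=\Pi_{2c/(\eta v)}$. This is $\Pi_\beta$ for the hard rule and $\Pi_{\Gamma\beta}$ for PEM.

The drift is Lipschitz and dissipative, and the noise is constant and nondegenerate. By Harris' theorem for such diffusions (Eberle et al., 2019), the semigroup $\mathcal P_s$ satisfies, for every bounded Lipschitz $\varphi$,

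$$|\mathcal P_s\varphi(x)-\Pi(\varphi)|\le K_\varphi(1+|x|^2)\exp(-s/K).$$

Fix $s$, and restart the analysis at $T_0=T-\lfloor s/\sigma^2\rfloor$, which is eventually positive. By Lemma 3, each moment of $m_{T_0}$ is bounded independently of $\sigma$, $T$ and $s$. Equation (11) and Euler convergence give

$$\mathbb E\varphi(m_T)-\mathbb E\,\mathcal P_s\varphi(m_{T_0})\to0.$$

Therefore $\limsup|\mathbb E\varphi(m_T)-\Pi(\varphi)|\le K'_\varphi\exp(-s/K)$, with constants independent of $s$. Letting $s\to\infty$ proves convergence in law. Lemma 3 also gives $\mathbb Ef(m_T)\to\Pi(f)$.

Finally, $f$ grows quadratically, so differentiation under the integral is justified. It gives $\frac d{dy}\Pi_y(f)=-\operatorname{Var}_{\Pi_y}(f)<0$. Integrating from $\beta$ to $\Gamma\beta$ proves (6). ∎

**Proof of Proposition 1.** (a) Here $\kappa$ is constant, so (4) is $O(\sigma^2\sqrt T)$. This proves the first limit.

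For the second, put $N_i=(\sigma z_i+\varepsilon_i)/\sqrt{1+\sigma^2}$ and $\varrho=\sigma/\sqrt{1+\sigma^2}$. The ranking is that of the $N_i$. Also $z_i=\varrho N_i+\sqrt{1-\varrho^2}N_i'$, with $N'$ standard normal and independent of $N$. The standardized increments are i.i.d. with bounded fourth moments and variance

$$|w|^2-\varrho^2\Big(|w|^2-\operatorname{Var}\sum_jw_jN_{(j)}\Big).$$

The function $N\mapsto\sum_jw_jN_{(j)}$ has gradient norm $|w|$ almost everywhere and is not affine. The Gaussian Poincaré inequality is therefore strict, and the bracket is positive. So the variance differs from that of (2) by order $\sigma^2$. The sample variance has error $O(T^{-1/2})$ in probability. It separates the two path laws when $T\sigma^4\to\infty$.

(b) Choose a smooth $f$ with $f'(0)=0$ and $1\le f''\le3$, such that $f''=1$ on $(-\infty,1]$ and $f''=3$ on $[1.01,\infty)$. Let $\Phi_\tau$ be the flow of $-f'$, and define $\tau_1$ by $\Phi_{\tau_1}(2)=1$. Start from $m_0=2$, with constant rate $\eta$ and horizon $s=\tau_1/(\eta c)$. After rescaling time, (13) becomes

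$$dY=-f'(Y)\,d\tau+\sqrt{2\Theta}\,dW\quad\text{on }[0,\tau_1],\qquad\Theta=\frac{\eta v}{2c}.$$

Put $F_\tau=f\circ\Phi_\tau$. The identity $\Phi_\tau'f'=f'\circ\Phi_\tau$ gives

$$F_\tau''=(\Phi_\tau')^2\,(2f''\circ\Phi_\tau-f'').$$

This is bounded and continuous, since $0<\Phi'_\tau\le1$. Itô's formula for $F_{\tau_1-\tau}(Y_\tau)$ yields

$$\mathbb Ef(Y_{\tau_1})=f(1)+\Theta\int_0^{\tau_1}\mathbb EF''_{\tau_1-\tau}(Y_\tau)\,d\tau.$$

As $\Theta\to0$, we have $Y_\tau\to\Phi_\tau(2)$. Using $f'(1)=f''(1)=1$ and $1\le f'\le4$ on $[1,2]$, the integral tends to

$$\int_1^2\frac{2-f''(x)}{f'(x)^3}\,dx\ \le\ 0.01-\frac{0.99}{64}\ <\ 0.$$

The value of $\Theta$ for the hard rule is $\Gamma>1$ times that for PEM. For a sufficiently small fixed $\eta$, the hard rule thus has strictly smaller limiting expected regret. ∎

## Appendix D. The Information Bound

**Proof of Theorem 5.** Draw the internal randomness and all vectors $z$ in advance, independently of $\theta$. Every sampled candidate is evaluated, so only the first $B$ vectors can be used.

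Subtract $f_\theta(m_t)$ from all values of generation $t$. This changes no decision. The $l$-th observation becomes

$$\sigma z^{(l)}\cdot(m^{(l)}-\theta)+\tfrac12\sigma^2|z^{(l)}|^2+\varepsilon_l.$$

Here $z^{(l)}$, $m^{(l)}$ and the decision to continue depend only on earlier modified observations and the advance randomness. The score for $\theta$ is $-\sigma\sum_l\psi(\varepsilon_l)z^{(l)}$, a sum of at most $B$ martingale differences. Its expected squared norm is $\mathcal I\sigma^2\mathbb EQ$, where $Q=\sum_l|z^{(l)}|^2$.

We follow the van Trees argument (Gill and Levit, 1995). Let $\Xi$ be the gradient in $\theta$ of the log joint density, that is, the score minus $\theta$. Then $\mathbb E|\Xi|^2=d+\mathcal I\sigma^2\mathbb EQ$. We may assume that the risk is finite. Integration by parts in $\theta$ gives $\mathbb E[(\hat x-\theta)\cdot\Xi]=d$. By Cauchy–Schwarz,

$$\mathbb E|\hat x-\theta|^2\ge\frac{d^2}{d+\mathcal I\sigma^2\mathbb EQ}.\tag{14}$$

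To bound $\mathbb EQ$, pad the list $(z^{(l)})$ to length $B$ with unused vectors among the first $B$. This only increases $Q$, and each vector still occurs at most $k$ times. For $0<y<\frac12$, Jensen's inequality gives

$$\exp\Big(\frac{y\,\mathbb EQ}B\Big)\le\frac1B\,\mathbb E\sum_{l=1}^B\exp\big(y|z^{(l)}|^2\big)\le k(1-2y)^{-d/2}\le k\exp\Big(dy+\frac{dy^2}{1-2y}\Big).$$

Hence

$$\frac{\mathbb EQ}B\le d+\inf_{0<y<1/2}\Big(\frac{\log k}y+\frac{dy}{1-2y}\Big)=d+2\sqrt{d\log k}+2\log k=\vartheta d.$$

Inserting this in (14) proves (7).

For attainment, Lemma 1 implies $a\neq0$. The weights $w=-a$ give $c=v=|a|^2$, so Theorem 3(b) applies with $e=|a|^2/\lambda$. If $r_1$ is the rank of $\varepsilon_1$ among $\lambda$ noise samples, then $a_{r_1}=\mathbb E[\psi(\varepsilon_1)\mid r_1]$. For square-integrable scores, this converges to $\psi(\varepsilon_1)$ in $L^2$ as $\lambda\to\infty$ (Hájek and Šidák, 1967, §V.1.4). Therefore $|a|^2/\lambda=\mathbb Ea_{r_1}^2\to\mathcal I$. ∎
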